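\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Ex}{\mathbb E}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{Strategies to measure a quantum state\\ without an ancilla}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much knowledge about a quantum state is lost if only ideal
(von Neumann) measurements are available. For every invertible density
matrix and every generalized measurement (POVM), we show that a suitable
random choice of orthonormal bases yields at least one third of the Fisher
information matrix of the POVM. The factor is independent of the dimension,
the state and the parameters of interest, and no ancilla is used. The bases
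have to be adapted to the state: for strategies fixed in advance, the best
possible fraction in dimension $d$ is $1/d$.
\bigskip

The same construction shows that a single basis retrieves at least one tenth
of the accessible information of any ensemble, and of the classical
correlation of any bipartite state. Finally, we prove that neither fraction
can be raised above $(8/3\pi)^4=0.519\ldots$
\end{abstract}

\section{Introduction}

This paper concerns the price of using only ideal measurements to determine a
quantum state. Suppose that many copies of a system with a $d$-dimensional
Hilbert space $\cH$ have been prepared in a state $\tau$, and that they are
measured one at a time. An ideal (von Neumann) measurement acts on $\cH$ alone
and has at most $d$ outcomes. A generalized measurement (POVM) in general
requires coupling the system to an ancilla. How many more copies does an
experimenter without an ancilla need, and does the answer grow with $d$?
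\bigskip

Embacher and Narnhofer \cite{EN} studied strategies made of ideal measurements.
Unlike Wootters and Fields \cite{WF}, they did not average over the unknown
state. They attached to each strategy a quadratic form depending on $\tau$,
the Fisher information, and let the experimenter adjust the observables to the
data. They found all best strategies for $d=2$, and showed that mutually
unbiased observables need not be best in higher dimensions. Generalized
measurements lie outside their analysis.
\bigskip

Such measurements can do strictly better. For the Shannon information, this
was observed by Holevo \cite{Hol1} and studied further by Peres and Wootters
\cite{PW} and by Shor \cite{Shor}. For the Fisher information, ideal
measurements are known to suffice for a single parameter \cite{BC}, for $d=2$
\cite{GM}, and for pure states \cite{LL}. Zhou and Chen \cite{ZC} showed that
randomized measurements come within a constant factor of the optimum for
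certain classes of well-conditioned states.
\bigskip

The general comparisons known to us rest on simulating a POVM by ideal
measurements. Oszmaniec, Maciejewski and Pucha{\l}a \cite{OMP} gave an exact
simulation that succeeds with probability $1/d$, and proved that this is
optimal. It costs a factor $d$ in the number of copies. The work closest to
ours is that of Kotowski and Oszmaniec \cite{KO}, who used the solution of the
Kadison--Singer problem to obtain two dimension-free statements. With an
ancillary qubit, the success probability can be raised to $1/8$. Without an
ancilla, every POVM can be simulated after it has been depolarized to
visibility $v=0.02$. For the Fisher information at $\tau$, the latter result
bounds the loss by the factor
\begin{equation}
v^{-2}\left(v+(1-v)\,\|\tau^{-1}\|/d\right).
\end{equation}
This equals $2500$ at the tracial state and is unbounded in $\tau$. The reason
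is that rare outcomes may carry most of the information, and noise drowns them.
\bigskip

Our approach does not try to reproduce the outcomes of the POVM. We build a
basis one vector at a time, and control how much information remains
available in the orthogonal complement of the vectors already chosen. The main
result (Theorem 1) is that {\it $3n$ ideal measurements provide at least as
much Fisher information as $n$ generalized ones}, in every dimension, at every
invertible state, and for all parameters simultaneously. For the Shannon
information we obtain the factor $10$, even if the information concerns
another quantum system (Theorem 2).
\bigskip

In the opposite direction, we show that generalized measurements can be better
by any factor below $(3\pi/8)^4=1.926\ldots$ (Theorem 3). The largest possible
advantage in Fisher information thus lies between $1.926$ and $3$. We do not
determine its exact value. We close by showing that the factor becomes $d$ if
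the strategy may not depend on the state, and with a remark on infinite
dimensions.

\section{Strategies and measures of knowledge}

A POVM is a finite family $E=(E_a)$ of non-zero positive operators on $\cH$
with $\sum_aE_a=\one$. An orthonormal basis $B=(u_1,\dots,u_d)$ is identified
with the ideal measurement $(\pr{u_i})$. An {\it ideal strategy} consists of
finitely many bases $B_\beta$, used with relative frequencies $w_\beta$. The
experimenter knows which basis was used on which copy. Logarithms are natural,
and $\|\cdot\|$ is the operator norm. We consider two measures of knowledge.
\bigskip

\noindent{\bf a.) Fisher information}:\\
Let $\tau$ be an invertible density matrix. For hermitean $X$, put
\begin{equation}
M_E(X)=\sum_a\frac{(\Tr XE_a)^2}{\Tr\tau E_a}\,.
\label{fisher}
\end{equation}
For an ideal strategy, put $M=\sum_\beta w_\beta M_{B_\beta}$. Then
$nM(\rho-\tau)$ is the quadratic form of \cite{EN}, which describes the
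Gaussian peak of the posterior distribution after $n$ measurements.
Inequalities between such forms are meant to hold for every $X$. If the state
is known to belong to a smooth family, the Fisher information matrix of that
family is the restriction of the form to its tangent space.
\bigskip

A single POVM covers all generalized strategies on individual copies. Indeed,
suppose the POVM used on each of $n$ copies is chosen in the light of the
earlier outcomes. By the chain rule, the total Fisher information at $\tau$ is
the sum over the copies of the expected value of (\ref{fisher}). It therefore
equals $nM_E$, where $E$ is a mixture of the POVMs that may occur, with the
label of the chosen POVM included in the outcome.
\bigskip

\noindent{\bf b.) Shannon information}:\\
Let $\omega$ be a state on $\cH\otimes\cH'$, where $\cH'$ is also finite
dimensional, with marginals $\tau$ and $\sigma$. A measurement $E$ on $\cH$
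gives the outcome $a$ with probability $p_a=\Tr\tau E_a$, and leaves the
second system in the state $\sigma_a$ defined by
$p_a\sigma_a=\Tr_{\cH}[\omega(E_a\otimes\one)]$. The information gained is
\begin{equation}
I(E)=\sum_ap_a\,S(\sigma_a|\sigma),\qquad
S(q|\sigma)=\Tr q(\ln q-\ln\sigma).
\label{shannon}
\end{equation}
If $\omega=\sum_x\nu_x\,\rho_x\otimes\pr{x}$ describes an ensemble of states
$\rho_x$ with probabilities $\nu_x$, then $I(E)$ is the mutual information
between $x$ and $a$, and its maximum over $E$ is the accessible information.
For general $\omega$, the maximum over POVMs is the classical correlation of
Henderson and Vedral \cite{HV}. The maximum over bases is the quantity used by
Ollivier and Zurek \cite{OZ}.
\bigskip

By convexity, neither measure decreases when an operator $E_a$ is split into
positive summands. In upper bounds we may therefore assume that all $E_a$ have
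rank one. For the same reason, degenerate observables need not be considered.

\section{Construction of a basis}
\label{constr}

Both measures will be treated through a common optimization problem. Let $\cR$
be a non-empty compact set of hermitean operators on $\cH$, called
{\it scores}, and put
\begin{equation}
f(\psi)=\max_{R\in\cR}\,\langle\psi|R|\psi\rangle .
\end{equation}
For a subspace $\cK\subset\cH$ with projection $\one_\cK$, define
\begin{equation}
V(\cK)=\max\Big\{\sum_af(\psi_a)\ :\ \sum_a\pr{\psi_a}=\one_\cK\Big\},
\label{value}
\end{equation}
where $(\psi_a)$ runs over finite families of vectors in $\cK$, and
$V(\{0\})=0$. The maximum exists, because the pairs $(\pr u,f(u))$ with $u$ a
unit vector in $\cK$ form a compact set, whose convex hull is again compact.
\bigskip

We want to know how much $V(\cK)$ drops when one direction is removed from
$\cK$. Fix a maximizing family in (\ref{value}), and write
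$\psi_a=\sqrt{m_a}\,u_a$ with $m_a>0$ and $|u_a|=1$. Choose $R_a\in\cR$ with
$f(u_a)=\langle u_a|R_a|u_a\rangle$. The numbers
\begin{equation}
P_{ba}=|\langle u_b|\psi_a\rangle|^2
\end{equation}
satisfy
\begin{equation}
\sum_aP_{ba}=1,\qquad \sum_bm_bP_{ba}=m_a .
\label{markov}
\end{equation}

For $a\ne b$ and complex $z$, the substitution
\[
\psi_a\to\frac{\psi_a+z\psi_b}{\sqrt{1+|z|^2}}\,,\qquad
\psi_b\to\frac{\psi_b-\bar z\psi_a}{\sqrt{1+|z|^2}}
\]
respects the constraint in (\ref{value}). Hence it cannot increase
$\langle\psi_a|R_a|\psi_a\rangle+\langle\psi_b|R_b|\psi_b\rangle$. To first
order, this expression changes by
$2\,{\rm Re}\,(z\langle\psi_a|R_a-R_b|\psi_b\rangle)$, so that
\begin{equation}
\langle\psi_a|R_a|u_b\rangle=\langle\psi_a|R_b|u_b\rangle
\qquad\text{for all }a,b.
\label{stat}
\end{equation}
This is Holevo's stationarity condition from quantum decision theory
\cite{Hol2}.
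\bigskip

Now fix $b$. The projected vectors
$\phi_a=\psi_a-\langle u_b|\psi_a\rangle\,u_b$ form an admissible family for
the subspace $\cK\cap u_b^\perp$. Consequently,
\begin{align*}
V(\cK\cap u_b^\perp)&\ \ge\ \sum_a\langle\phi_a|R_a|\phi_a\rangle\\
&\ =\ V(\cK)-2\,{\rm Re}\sum_a\langle u_b|\psi_a\rangle
\langle\psi_a|R_a|u_b\rangle+\sum_aP_{ba}\langle u_b|R_a|u_b\rangle .
\end{align*}
By (\ref{stat}), we may replace $R_a$ by $R_b$ in the middle sum, which then
equals $\langle u_b|R_b|u_b\rangle=f(u_b)$. We have proved
\bigskip

\noindent{\bf Lemma 1}:\\
For every member $u_b$ of a maximizing family, the drop
$\Delta_b=V(\cK)-V(\cK\cap u_b^\perp)$ satisfies
\begin{equation}
\Delta_b\ \le\ 2f(u_b)-\sum_aP_{ba}\,\langle u_b|R_a|u_b\rangle .
\label{drop}
\end{equation}
\bigskip

The lemma will be used as follows. Let $h$ be a function on unit vectors, and
suppose that for every $\cK\neq\{0\}$ there is at least one $b$ with
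$\Delta_b\le h(u_b)$. Starting from $\cK=\cH$, we take such a $u_b$ as a basis
vector, pass to $\cK\cap u_b^\perp$, and solve (\ref{value}) afresh on that
subspace. After $d$ steps the drops add up to $V(\cH)$. We thus obtain an
orthonormal basis $B$ with
\begin{equation}
V(\cH)\ \le\ \sum_{u\in B}h(u).
\label{iterate}
\end{equation}

For example, if all scores are positive, (\ref{drop}) allows $h=2f$. With the
scores $\nu_x\rho_x$ of an ensemble, $V(\cH)$ is the largest probability of
guessing $x$. Hence some basis achieves at least half of this probability. The
fraction obtained in \cite{KO} is $0.02$. For our two measures of knowledge
the scores are not positive, and the choice of $b$ matters.

\section{Ideal strategies in arbitrary dimension}

\noindent{\bf a.) Fisher information}:\\
Fix hermitean operators $X_1,\dots,X_k$. We first look for a basis that makes
$\sum_iM_B(X_i)$ large. As scores we take
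\begin{equation}
R_\theta=2\sum_{i=1}^k\theta_iX_i-|\theta|^2\tau,\qquad
\theta\in\mathbb R^k,\quad|\theta_i|\le\|\tau^{-1}\|\,\|X_i\|.
\end{equation}
For a unit vector $u$, let $r(u)=\langle u|\tau|u\rangle>0$. The expectation
of $R_\theta$ in $u$ is largest at
$\theta_i(u)=\langle u|X_i|u\rangle/r(u)$, which lies in the allowed range.
Hence
\begin{equation}
f(u)=r(u)\,|\theta(u)|^2
=\sum_i\frac{\langle u|X_i|u\rangle^2}{\langle u|\tau|u\rangle}\,,
\end{equation}
and $V(\cH)$ is the maximum of $\sum_iM_E(X_i)$ over all POVMs.
\bigskip

Consider a maximizing family on a subspace $\cK$. Write $r_a=r(u_a)$ and
$\theta^a=\theta(u_a)$, so that $R_a=R_{\theta^a}$ and
\[
\langle u_b|R_a|u_b\rangle=r_b\left(2\,\theta^a\!\cdot\theta^b-|\theta^a|^2\right).
\]
Lemma 1 gives
\begin{equation}
\frac{\Delta_b-3f(u_b)}{r_b}\ \le\ -|\theta^b|^2+\sum_aP_{ba}|\theta^a|^2
-2\sum_aP_{ba}\,\theta^a\!\cdot\theta^b .
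\label{key}
\end{equation}
The numbers $r_b$, which may differ by many orders of magnitude, do not appear
on the right hand side. We multiply (\ref{key}) by $m_b$ and sum over $b$. The
first two terms cancel by (\ref{markov}). For the third, we use
$m_bP_{ba}=|\langle\psi_a|\psi_b\rangle|^2$ and introduce the hermitean
operators $\Theta_i=\sum_a\theta^a_i\,\pr{\psi_a}$. The result is
\begin{equation}
\sum_b\frac{m_b}{r_b}\,\big(\Delta_b-3f(u_b)\big)\ \le\
-2\sum_i\Tr\Theta_i^2\ \le\ 0 .
\end{equation}
Therefore $\Delta_b\le3f(u_b)$ for at least one $b$. By (\ref{iterate}), there
is a basis $B$ such that
\begin{equation}
\sum_iM_B(X_i)\ \ge\ \frac13\sum_iM_E(X_i)\qquad\text{for every POVM }E.
\label{scalar}
\end{equation}

This basis depends on the $X_i$. We remove that dependence by mixing bases.
The forms $M$ of ideal strategies make up the convex hull of the compact set
$\{M_B\}$, and hence a compact convex set. Suppose that, for some $E$, this
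set does not meet the closed convex set of forms $M'\ge\frac13M_E$. Then a
linear functional $\ell$ on quadratic forms separates the two sets strictly:
\[
\max_B\,\ell(M_B)\ <\ \inf\{\ell(M'):\ M'\ge\tfrac13M_E\}.
\]
As the infimum is finite, $\ell$ is non-negative on positive forms. By the
spectral theorem, it can be written as $\ell(M')=\sum_iM'(X_i)$ with finitely
many hermitean $X_i$. This contradicts (\ref{scalar}), and we have arrived at
our main result.
\bigskip

\noindent{\bf Theorem 1}:\\
Let $\tau$ be an invertible density matrix on a finite dimensional Hilbert
space, and let $E$ be any POVM. Then there are finitely many orthonormal bases
$B_\beta$ of the same space, and probabilities $w_\beta$, such that
\begin{equation}
\sum_\beta w_\beta\,M_{B_\beta}(X)\ \ge\ \frac13\,M_E(X)
\qquad\text{for all hermitean }X .
\label{main}
\end{equation}
\bigskip

\noindent{\bf b.) Shannon information}:\\
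We may assume that $\tau$ and $\sigma$ are invertible. Otherwise we restrict
to their supports, and complete the resulting basis arbitrarily. For a unit
vector $u\in\cH$, let $r(u)$ be as before, and let $\sigma_u$ be the state of
the second system after the outcome $\pr u$.
\bigskip

The natural scores come from the operators $\ln\sigma_u-\ln\sigma$. These are
not bounded below, which would make the last term in (\ref{drop})
uncontrollable. We therefore use only hermitean operators $\Lambda$ on $\cH'$
with
\begin{equation}
-\ln4\ \le\ \Lambda\ \le\ \ln\|\sigma^{-1}\| .
\label{range}
\end{equation}
For such $\Lambda$ and a state $q$ on $\cH'$, put
\[
z_\Lambda(t)=\Tr e^{\ln\sigma+t\Lambda},\qquad
L_\Lambda(q)=\Tr q\Lambda-z_\Lambda(1)+1,\qquad
\varphi(q)=\max_\Lambda L_\Lambda(q).
\]
The scores
$R_\Lambda=\Tr_{\cH'}[\omega(\one\otimes\Lambda)]-(z_\Lambda(1)-1)\,\tau$
satisfy $\langle u|R_\Lambda|u\rangle=r(u)L_\Lambda(\sigma_u)$, so that
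$f(u)=r(u)\varphi(\sigma_u)$.
\bigskip

The restriction (\ref{range}) costs little. Klein's inequality states that
\begin{equation}
\Tr qH\ \le\ S(q|\sigma)+\Tr e^{\ln\sigma+H}-1
\label{klein}
\end{equation}
for all hermitean $H$, whence $\varphi(q)\le S(q|\sigma)$. On the other hand,
$\Lambda=\ln(\frac34q+\frac14\sigma)-\ln\sigma$ obeys (\ref{range}), since the
logarithm is operator monotone, and it has $z_\Lambda(1)=1$. Operator
concavity of the logarithm gives $\Tr q\Lambda\ge\frac34S(q|\sigma)$, first
for invertible $q$ and then by continuity for all $q$. Thus
\begin{equation}
\tfrac34\,S(q|\sigma)\le\varphi(q)\le S(q|\sigma),
\label{sandwich}
\end{equation}
and in particular $V(\cH)\ge\frac34I(E)$ for every POVM $E$.
\bigskip

Consider a maximizing family on a subspace $\cK$. Let $q_a=\sigma_{u_a}$ and
$S_a=S(q_a|\sigma)$. Let $\Lambda_a$ attain the maximum defining
$\varphi(q_a)$, and write $z_a=z_{\Lambda_a}$. The operators $t\Lambda_a$ with
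$0\le t\le1$ also obey (\ref{range}). The derivative of $L_{t\Lambda_a}(q_a)$
at $t=1$ is therefore non-negative, i.e.\ $\Tr q_a\Lambda_a\ge z_a'(1)$. It
follows that
\begin{equation}
S_a\ \ge\ \varphi(q_a)\ \ge\ z_a'(1)-z_a(1)+1 .
\label{lowerS}
\end{equation}
Moreover, (\ref{klein}) with $q=q_b$ and $H=-\Lambda_a/2$ yields
\begin{equation}
-L_{\Lambda_a}(q_b)\ \le\ 2S_b+2z_a(-\tfrac12)+z_a(1)-3 .
\label{cross}
\end{equation}

To compare the right hand sides, we use Stahl's theorem \cite{Stahl}, formerly
the Bessis--Moussa--Villani conjecture: for hermitean matrices $A$ and
$\Lambda$ there is a positive measure $\mu$, supported in the smallest
interval containing the spectrum of $\Lambda$, such that
$\Tr e^{A+t\Lambda}=\int e^{t\lambda}d\mu(\lambda)$ for all real $t$. For
$z_a$, this is a probability measure on $\lambda\ge-\ln4$. In that range,
\begin{equation}
2e^{-\lambda/2}+e^\lambda-3\ \le\ \tfrac72\,(\lambda e^\lambda-e^\lambda+1).
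\label{elem}
\end{equation}
Indeed, let $\delta(\lambda)$ be the right hand side minus the left. Then
$\delta(0)=0$ and
$\delta'(\lambda)=e^\lambda(\frac72\lambda+e^{-3\lambda/2}-1)$. The bracket is
convex and vanishes at $0$ with positive slope. So $\delta$ increases for
$\lambda>0$, and its minimum on $[-\ln4,0]$ is attained at an endpoint.
Finally, $\delta(-\ln4)=(11-7\ln4)/8>0$.
\bigskip

We integrate (\ref{elem}) against $\mu$ and use (\ref{lowerS}) and
(\ref{cross}). This gives $-L_{\Lambda_a}(q_b)\le2S_b+\frac72S_a$. Together
with (\ref{sandwich}), Lemma 1 now implies
\[
\frac{\Delta_b}{r_b}\ \le\ 4S_b+\frac72\sum_aP_{ba}S_a .
\]
Multiplying by $m_b$ and summing as before, we find a $b$ with
$\Delta_b\le\frac{15}2r_bS_b$. By (\ref{iterate}), there is a basis with
$\frac{15}2I(B)\ge V(\cH)\ge\frac34I(E)$. This proves
\bigskip

\noindent{\bf Theorem 2}:\\
For every state $\omega$ on a finite dimensional space $\cH\otimes\cH'$, there
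is an orthonormal basis $B$ of $\cH$ such that
\begin{equation}
I(B)\ \ge\ \frac1{10}\,I(E)\qquad\text{for every POVM $E$ on }\cH .
\end{equation}
In particular, one ideal measurement retrieves at least a tenth of the
accessible information of any finite ensemble.
\bigskip

\noindent{\bf Comparing a.) and b.)}:\\
Theorem 2 concerns one number and one copy, and a single basis suffices.
Theorem 1 is an inequality between matrices, so that one strategy serves all
criteria at once. With three times as many copies, it matches $E$ in the
volume oriented and the distance oriented sense of \cite{EN}. It also matches
the Cram\'er--Rao bound of $E$ for every smooth family of states through
$\tau$ and every weighting of the parameters. Since $\cH$ is arbitrary, both
theorems apply equally to joint measurements on blocks of copies.

\section{The advantage of generalized measurements in high dimensions}

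We now show that a loss by almost a factor $2$ can occur. The POVM will
consist of somewhat more than $d$ random vectors. No basis can follow $d$ of
them closely, because they are not orthogonal. The mean $8/3\pi$ of the
quarter-circle law measures this defect, as it does in the discrimination of
random states \cite{Mon} and in the little Grothendieck problem over the
unitary group \cite{BKS}. Here we need a bound on fourth powers of overlaps,
valid for all bases at once.
\bigskip

\noindent{\bf A weighted Gaussian matrix}
\medskip

\noindent Let $G_0$ be a $d\times d$ matrix with independent centered complex
Gaussian entries of variance $1/(d+1)$. Let $D={\rm diag}(s_1,\dots,s_d)$ with
$s_i\ge0$, and denote the trace norm by $\|\cdot\|_1$. From
$s=\frac1\pi\int_0^\infty\ln(1+s^2/w^2)\,dw$ and Jensen's inequality,
\begin{equation}
\Ex\|G_0D\|_1\ \le\ \frac1\pi\int_0^\infty
\ln\Ex\det\big(\one+w^{-2}DG_0^\dagger G_0D\big)\,dw .
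\label{jensen}
\end{equation}
Expansion into principal minors gives
\[
\Ex\det\big(\one+w^{-2}DG_0^\dagger G_0D\big)
=\sum_{k=0}^dw^{-2k}\,e_k(s_1^2,\dots,s_d^2)\prod_{j=0}^{k-1}\frac{d-j}{d+1}\,,
\]
where $e_k$ is the elementary symmetric polynomial. For $0<y<1$, monotonicity
of the logarithm yields
\[
\frac1{d+1}\sum_{j=0}^{k-1}\ln\frac{d-j}{(d+1)y}\ \le
\int_{1-k/(d+1)}^1\ln\frac ty\,dt\ \le\int_y^1\ln\frac ty\,dt\ =\ y-1-\ln y .
\]
The integrand in (\ref{jensen}) is therefore at most
\[
H=(d+1)(y-1-\ln y)+\sum_i\ln(1+s_i^2y/w^2).
\]
We parametrize $w=(1-x^2)/x$ with $0<x<1$, and choose $y=1-x^2$. The product
$wH$ vanishes at both ends of this interval. Integration by parts gives
\begin{equation}
\int_0^\infty H\,dw=\int_0^1w\,\frac{dH}{dx}\,dx
=\int_0^1\Big(2(d+1)x^2+\sum_i\frac{2s_i^2}{1+(s_i^2-1)x^2}\Big)dx .
\label{parts}
\end{equation}
For $\kappa>-1$, the inequality $(1+t)^{1/3}\le1+t/3$ shows that
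\[
\frac1{1+\kappa x^2}\ \le\ \frac{1+\kappa x^2/3}{(1+\kappa x^2)^{4/3}}
=\frac d{dx}\,\frac x{(1+\kappa x^2)^{1/3}}\,.
\]
Hence the $i$-th summand in (\ref{parts}) has integral at most $2s_i^{4/3}$,
and
\[
\Ex\|G_0D\|_1\ \le\ \frac2{3\pi}\,(d+1)+\frac2\pi\sum_is_i^{4/3}.
\]
Applying this with $(d+1)^{3/4}D$ in place of $D$, we obtain
\bigskip

\noindent{\bf Lemma 2}:\\
If $\sum_is_i^{4/3}\le1$, then
$\Ex\|G_0D\|_1\le\frac8{3\pi}(d+1)^{1/4}$.
\bigskip

\noindent{\bf A bound for all bases}
\medskip

\noindent Let $N=\lfloor d^{9/8}\rfloor$. Let $G$ be a $d\times N$ matrix with
entries distributed as those of $G_0$, and with columns $g_1,\dots,g_N$. We
use three standard facts about Gaussian matrices \cite{AS}. The first two are
that, with probability tending to $1$ as $d\to\infty$,
\begin{equation}
\max_a\big||g_a|^2-1\big|=o(1),\qquad
\|G\|^2\le\frac{(\sqrt N+2\sqrt d\,)^2}{d+1}=(1+o(1))\,\frac Nd\,.
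\label{typical}
\end{equation}
The third is that a function of $G$ which is $1$-Lipschitz for the
Hilbert--Schmidt norm exceeds its mean by more than $t$ with probability at
most $e^{-(d+1)t^2}$.
\bigskip

Let $Z$ be an $N\times d$ matrix with $\sum_{a,i}|Z_{ai}|^{4/3}\le1$. By
concavity and subadditivity of $t^{2/3}$, its singular values satisfy
\[
\sum_is_i^{4/3}=\Tr(Z^\dagger Z)^{2/3}
\le\sum_i\big((Z^\dagger Z)_{ii}\big)^{2/3}\le1 .
\]
By unitary invariance, $\|GZ\|_1$ is distributed as $\|G_0D\|_1$. It is also a
$1$-Lipschitz function of $G$, since $Z$ has Hilbert--Schmidt norm at most
$1$. By Lemma 2, the inequality
\begin{equation}
\|GZ\|_1\ \le\ \frac8{3\pi}\,(d+1)^{1/4}+d^{1/5}
\label{net}
\end{equation}
thus fails with probability at most $\exp(-d^{7/5})$.
\bigskip

Put $K=\lceil2d^{11/8}\rceil$. For each set $J$ of $K$ matrix positions,
choose a $(1/d)$-net in the unit ball of the entrywise $\ell_{4/3}$ norm on
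matrices supported in $J$. Such a net needs at most $(3d)^{2K}$ points.
Altogether there are at most $(Nd)^K(3d)^{2K}=\exp O(d^{11/8}\ln d)$ points.
Since $11/8<7/5$, for large $d$ we can fix a matrix $G$ that satisfies
(\ref{typical}), and (\ref{net}) at all these points.
\bigskip

Let $u_1,\dots,u_d$ be any orthonormal basis, forming the columns of a unitary
$U$, and put $C_{ia}=\langle u_i|g_a\rangle$. By (\ref{typical}),
$\sum_{i,a}|C_{ia}|^2\le2N$. Hence some set $J$ contains all positions with
$|C_{ia}|^2>d^{-1/4}$. The remaining positions contribute at most
$2Nd^{-1/4}=o(d)$ to $\sum|C_{ia}|^4$. The duality of $\ell_4$ and
$\ell_{4/3}$ gives, with $Z$ running over the net belonging to $J$,
\[
\Big(1-\frac1d\Big)\Big(\sum_J|C_{ia}|^4\Big)^{1/4}\le
\max_Z|\Tr U^\dagger GZ|\le\max_Z\|GZ\|_1 .
\]
We conclude that, uniformly over all bases,
\begin{equation}
\sum_{i,a}|\langle u_i|g_a\rangle|^4\ \le\
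\Big(\Big(\frac8{3\pi}\Big)^4+o(1)\Big)\,d .
\label{fourth}
\end{equation}
\bigskip

\noindent{\bf The example}
\medskip

\noindent Let $\tau=\one/d$, and consider the traceless operators
$X_a=\pr{g_a}-|g_a|^2\tau$. For any POVM $F$, we have
$M_F(X_a)=M_F(\pr{g_a})-|g_a|^4$. By (\ref{fourth}), every basis therefore
satisfies
\begin{equation}
\sum_aM_B(X_a)\ \le\ \Big(\Big(\frac8{3\pi}\Big)^4+o(1)\Big)\,d^2 .
\end{equation}
Let $E$ consist of the operators $\pr{g_a}/\|G\|^2$ and of the remainder
$\one-GG^\dagger/\|G\|^2$. Keeping only the outcome $a$ in
$M_E(\pr{g_a})$, and using (\ref{typical}), we get
\begin{equation}
\sum_aM_E(X_a)\ \ge\ \sum_a\Big(\frac{d\,|g_a|^6}{\|G\|^2}-|g_a|^4\Big)
\ \ge\ (1-o(1))\,d^2 .
\end{equation}

The same example serves for the Shannon information. Fix $d$, and take the
$2N$ states $\tau\pm\epsilon X_a$ with equal probabilities. For every POVM
$F$, the ratios $\Tr X_aF_j/\Tr\tau F_j$ are bounded in modulus by
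$d\|X_a\|$. Expanding the logarithm gives
\[
I(F)=\frac{\epsilon^2}{2N}\sum_aM_F(X_a)+O(\epsilon^4)
\]
as $\epsilon\to0$, uniformly in $F$. Altogether, we have shown
\bigskip

\noindent{\bf Theorem 3}:\\
Let $c>(8/3\pi)^4$. In every sufficiently large dimension there is a POVM $E$
with the following properties:

{\it (i)} at the tracial state, no ideal strategy satisfies
$M(X)\ge c\,M_E(X)$ for all traceless hermitean $X$, and

{\it (ii)} for a suitable ensemble, $I(B)<c\,I(E)$ for every basis $B$.

\section{Dependence on the unknown state}

The strategy in Theorem 1 depends on $\tau$, as do the best strategies of
\cite{EN}. We show that a rough estimate of $\tau$ is enough, and that some
knowledge of $\tau$ is necessary.
\bigskip

\noindent{\bf Strategies based on a rough estimate}
\medskip

\noindent Let us indicate the state in (\ref{fisher}) by a superscript.
Suppose that an estimate $\tau'$ satisfies
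$(1-\eta)\tau'\le\tau\le(1+\eta)\tau'$ with $\eta<1$, and that we use the
strategy which Theorem 1 provides for $\tau'$. Comparing denominators, we find
\begin{equation}
M^\tau\ \ge\ \frac{M^{\tau'}}{1+\eta}\ \ge\ \frac{M_E^{\tau'}}{3(1+\eta)}
\ \ge\ \frac{1-\eta}{3(1+\eta)}\,M_E^\tau .
\end{equation}
For fixed invertible $\tau$ and $n\to\infty$, an estimate with $\eta\to0$ in
probability is obtained by measuring a vanishing fraction of the copies in any
informationally complete family of bases. The factor $3$ is thus
asymptotically available to an experimenter who does not know $\tau$
beforehand.
\bigskip

\noindent{\bf Strategies fixed in advance}
\medskip

\noindent Here the reasoning of \cite{OMP} carries over. Refine $E$ into
operators $m_a\pr{u_a}$ with unit vectors $u_a$, so that $\sum_am_a=d$. With
probability $m_a/d$, measure a basis containing $u_a$. This strategy satisfies
$M^\tau\ge M_E^\tau/d$ for all $\tau$.
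\bigskip

Conversely, let $d\ge2$, and let $E=(m_a\pr{u_a})$ be such that no two $u_a$
are parallel or orthogonal. The $d+1$ vertices of a regular simplex provide an
example. Suppose that one ideal strategy satisfies $M^\tau\ge c\,M^\tau_E$ for
all invertible $\tau$. For given $a$, take
\[
\tau=\epsilon\,\pr{u_a}+\frac{1-\epsilon}{d-1}\big(\one-\pr{u_a}\big),
\qquad X=\frac{\partial\tau}{\partial\epsilon}\,.
\]
As $\epsilon\to0$, we have $\epsilon M_E^\tau(X)\to m_a$, whereas
$\epsilon M^\tau(X)$ tends to the total frequency of those bases that contain
$u_a$ up to a phase. No basis contains two of the $u_a$. Summing over $a$
gives $cd\le1$, and hence
\bigskip

\noindent{\bf Lemma 3}:\\
If the same ideal strategy has to be used for all invertible states, the best
constant that can replace $1/3$ in (\ref{main}) is $1/d$.
\bigskip

Adapting the observables to the data therefore reduces the worst-case price of
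working without an ancilla from $d$ to at most $3$.
\bigskip

\noindent{\bf Remarks on infinite dimensions}
\medskip

\noindent If $\cH$ is infinite dimensional and only finitely many parameters
are of interest, the loss disappears, because almost unoccupied levels can
serve as an ancilla. Let $\tau$ be faithful, let $X_1,\dots,X_k$ be hermitean
and of trace class, and let $E$ have finitely many outcomes. Choose a
projection $\Pi$ of finite rank such that $\|Y-\Pi Y\Pi\|_1<\epsilon$ for
$Y=\tau,X_1,\dots,X_k$. The Naimark dilation of $(\Pi E_a\Pi)$ fits inside
$\cH$. It yields orthogonal projections $Q_a$ with $\sum_aQ_a=\one$ and
$\Pi Q_a\Pi=\Pi E_a\Pi$. Then $|\Tr Y(Q_a-E_a)|<\epsilon$, so that $M_Q\to M_E$
on the span of the $X_i$ as $\epsilon\to0$. The advantage found in Theorem 3
requires a state that leaves no such room, and Theorem 1 shows that it never
exceeds $3$.

\end{document}
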